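# Distribution-Free Linear Regression with the Sharp Constant and High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-free linear regression, a response bounded by $m$ must be predicted as well as the best linear function of $d$ covariates, with no assumption on the covariates or the regression function. With $n$ samples, the best published excess risk bounds are $2m^2d/(n+1)$ in expectation and $O(m^2\{d\log(n/d)+\log(1/\delta)\}/n)$ with probability $1-\delta$. For every $\epsilon>0$, this paper constructs an estimator whose excess risk is at most $m^2\{(1+\epsilon)d+C_\epsilon\log(3/\delta)\}/n$ with probability $1-\delta$. A lower bound shows that the coefficient of $d$ cannot be reduced below one. Hence the minimax $(1-\delta)$-quantile of the excess risk is $(1+o(1))m^2\min\{d/n,1\}$ whenever $\delta\le1/2$ and $\log(1/\delta)=o(d)$.

**Keywords:** distribution-free regression, minimax excess risk, sharp constant, leave-one-out prediction, randomized trimming.

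## 1. Introduction

Linear regression with the squared loss is one of the basic problems of statistical learning. In its distribution-free form, a learner observes $n$ independent pairs $(X_i,Y_i)\in\mathbb R^d\times[-m,m]$ and competes with the best linear function. The covariates may be degenerate or have no moments. The best parameter may have any norm, and the regression function need not be linear. Least squares has no uniform guarantee in this generality, so the learner is allowed to output a nonlinear predictor.

Two kinds of guarantee are available. In expectation, Forster and Warmuth (2002) obtained the bound $2m^2d/(n+1)$, which is asymptotically twice the classical lower bound. However, the excess risk of a nonlinear predictor can be negative, so a small mean does not imply a small typical value. Mourtada et al. (2022) showed that the Forster–Warmuth predictor can have constant excess risk with constant probability. They constructed another estimator with a high-probability guarantee, in which $d$ is multiplied by $\log(n/d)$ and by an unspecified constant. These results determine neither the order nor the leading constant of the risk attainable with high probability.

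There are three obstacles. First, the usual leave-one-out argument compares the learner with the training error of least squares, and so gives away the amount by which least squares overfits. Second, recovering that amount requires independence, whereas conversions to high probability start from inequalities that hold for every sample. Third, the best linear function is unbounded, and naming the observations on which it is large costs a logarithm for each of them.

This paper removes all three obstacles. A positive definite kernel built from the hat matrix recovers the missing factor of two under arbitrary misspecification. The resulting inequality involves only pairs of observations, and it is shown to survive conditioning on a rare event once the predictor is averaged over subsamples. Finally, a randomized trimming procedure recovers the observations on which the best linear function is bounded, at no logarithmic cost.

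Section 2 reviews earlier work, and Section 3 states the problem. Section 4 constructs the estimator, and Section 5 bounds its risk. Section 6 gives the lower bounds. The longer proofs are in the appendix.

## 2. Related Literature

**Table 1:** Excess risk bounds with no assumption on the covariates ($m=1$).

| Reference | Bound | Guarantee |
|---|---|---|
| Forster and Warmuth (2002) | $2d/(n+1)$ | Expectation |
| Mourtada et al. (2022), truncated least squares | $8d/(n+1)$ | Expectation |
| Mourtada et al. (2022), robust estimator | $O(\{d\log(n/d)+\log(1/\delta)\}/n)$ | Probability $1-\delta$ |
| **This work** (Theorem 6) | $d/(n+1)$ | Expectation |
| **This work** (Theorem 5) | $\{(1+\epsilon)d+C_\epsilon\log(3/\delta)\}/n$ | Probability $1-\delta$ |

Estimators that output a linear function attain the rate $d/n$ under conditions on the covariates; see Audibert and Catoni (2011) and Mourtada (2022). Boundedness alone is not enough for constrained least squares, as Vaškevičius and Zhivotovskiy (2023) showed in response to a conjecture of Shamir (2015). Without conditions on the covariates, Györfi et al. (2002, Theorem 11.3) analyzed truncated least squares. Their bound contains a logarithm and a multiple of the approximation error.

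Table 1 lists bounds that compete exactly with the best linear function. The Forster–Warmuth predictor modifies the forecaster of Vovk (2001) and Azoury and Warmuth (2001). The high-probability bound of Mourtada et al. (2022) is the closest result to this work. It needs only $\mathbb E[Y^2\mid X]\le m^2$, while the high-probability bound here is for bounded responses. Van der Hoeven et al. (2023) derived high-probability bounds from sequential predictors, with a logarithm that depends on the covariate radius and the norm of the comparator.

Several tools below come from earlier work.

- Aden-Ali et al. (2023) average over a window of sample sizes to convert deterministic leave-one-out bounds into high-probability bounds.
- Negative quadratic terms absorb fluctuations in Audibert (2007), Liang et al. (2015) and van der Hoeven et al. (2023).
- Proving concentration by conditioning on the bad event follows Csiszár (1984) and Marton (1986).
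- The telescoping of conditional mutual information is the device of Montanari (2008) and Raghavendra and Tan (2012).
- The trimming analysis uses the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). It also uses the inequality of Šidák (1967), in the manner of Gluskin (1989).

## 3. Distribution-Free Regression Problem

### 3.1 Notations

Write $[t]=\{1,\dots,t\}$ and $\operatorname{cl}(z)=\max\{-1,\min\{z,1\}\}$, applied coordinatewise to vectors. The symbol $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the Loewner order, and $\circ$ is the entrywise product.

For covariates $x_1,\dots,x_t$, the *hat matrix* $H$ is the orthogonal projection of $\mathbb R^t$ onto $\{(x_i^\top\theta)_{i\le t}:\theta\in\mathbb R^d\}$. Set $h_i=H_{ii}$ and $b_i=1-h_i$. Then $h_i\in[0,1]$ and
$$\sum_{i,j}H_{ij}^2=\sum_i h_i\le d .$$
The hat matrix of the points indexed by a set $S$ is $H_S$. A linear function $f$ is identified with its vector of values $f_i=f(x_i)$.

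### 3.2 Problem Formulation

The observations $Z_i=(X_i,Y_i)$, $i\in[n]$, are independent with unknown law $P$ on $\mathbb R^d\times[-m,m]$. The risk of a measurable function $p$ is $R(p)=\mathbb E_P(p(X)-Y)^2$. The linear functions of finite risk form a finite-dimensional subspace of $L^2(P)$, so one of them, $f_\star$, minimizes the risk. The excess risk is
$$\mathcal E(p)=R(p)-R(f_\star).$$
An estimator maps the sample to a function $\widehat p$, which need not be linear. The minimax quantile is
$$\mathcal M_{n,d}(\delta)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_P\mathbb P\big(\mathcal E(\widehat p)>r\big)\le\delta\Big\}.$$
The bound $m$ is known. By rescaling, all constructions and proofs take $m=1$.

For a linear function $f$ and an index set $S$, define the *overfit*
$$U(S)=\|H_S(y-f)_S\|^2=\sup_{\theta}\sum_{i\in S}\big\{(y_i-f_i)^2-(y_i-x_i^\top\theta)^2\big\}.\tag{1}$$
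The second expression gives, for $S\subseteq S'$ and $t\le N$,
$$U(S')\le U(S)+\sum_{i\in S'\setminus S}(y_i-f_i)^2,\qquad \binom Nt^{-1}\sum_{S\subseteq[N],\,|S|=t}U(S)\ge\frac tN\,U([N]).\tag{2}$$

## 4. Proposed Method

Section 4.1 introduces the pair statistic through which independence is used. Section 4.2 builds a leave-one-out predictor around it, and Section 4.3 stabilizes that predictor. Section 4.4 describes the trimming procedure, and Section 4.5 assembles the estimator. Throughout, $\epsilon\in(0,1/8]$ is fixed.

### 4.1 A Positive Definite Pair Statistic

Given $t-1$ labeled points, append the query as an unlabeled point $x_t$ and form the hat matrix of all $t$ covariates. The Vovk–Azoury–Warmuth forecaster gives the query the hypothetical label zero and predicts $\sum_{j\ne t}H_{tj}y_j$.

The usual analysis of such rules discards the overfit. With $\xi=y-f$, the overfit equals
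$$\sum_ih_i\xi_i^2+\sum_{i\neq j}H_{ij}\xi_i\xi_j .$$
In a well-specified model the second sum has mean zero. The following statistic replaces that fact under misspecification. Let
$$\psi_i=1+h_i-\tfrac12h_i^2=\tfrac12(3-b_i^2),\qquad g_i=\psi_iy_i-f_i,$$
and define
$$\gamma_{ij}=H_{ij}\,g_ig_j+\Big(b_ib_jH_{ij}^3+\tfrac14H_{ij}^5\Big)y_iy_j,\qquad \Gamma=\sum_{i\ne j}\gamma_{ij}.\tag{3}$$
The cubic and quintic terms compensate for the dependence of $\psi_i$ on $x_j$.

**Lemma 1 (Positivity for independent pairs).** *Fix $f$ and all points other than $Z_i$ and $Z_j$. Suppose $Z_i$ and $Z_j$ are independent with a common law under which $Y$ and $f(X)$ are square integrable. Then $\mathbb E\gamma_{ij}\ge0$.*

Appendix A.1 proves the lemma by expanding $\gamma_{ij}$ as a series of positive definite kernels.

### 4.2 Design of the Leave-One-Out Predictor

Let $\Psi=\operatorname{diag}(\psi_i)$ and
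$$\omega_i=h_i^2+\tfrac14h_i^3b_i(7-5h_i),\qquad M=\Psi(I-H)\Psi+\operatorname{diag}(\omega_i).\tag{4}$$

**Lemma 2 (A factor with unit diagonal).** *There is a matrix $F\in\mathbb R^{t\times t}$ with $F_{ii}=1$ for all $i$ and $F^\top F\preceq M$.*

Appendix A.2 contains the proof. The matrices in Lemma 2 form a compact convex set. Let $F$ be its element of least Frobenius norm, which solves a semidefinite program. This choice is measurable in the covariates and, being unique, is equivariant under their permutations. Define
$$\widehat y_i=y_i-(Fy)_i=-\sum_{j\ne i}F_{ij}y_j.\tag{5}$$
The value $\widehat y_t$ does not use $y_t$, so it defines a prediction at the query. By equivariance, $\widehat y_i$ is the prediction of the same rule at $x_i$ when it is trained on the other $t-1$ points.

**Lemma 3 (Leave-one-out inequality).** *For every $y\in\mathbb R^t$ and every linear $f$,*
$$\|\widehat y-y\|^2\le\|y-f\|^2+\sum_ih_iy_i^2-\Gamma.$$

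*Proof.* Because $(I-H)f=0$,
$$\sum_{i\ne j}H_{ij}g_ig_j=\sum_ib_ig_i^2-g^\top(I-H)g=\sum_ib_ig_i^2-y^\top\Psi(I-H)\Psi y .$$
The Schur product theorem gives $H^{\circ2l}\circ(I-H)\succeq0$ for $l\ge1$. Hence, for every vector $a$,
$$\sum_{i\ne j}H_{ij}^{2l+1}a_ia_j\le\sum_ih_i^{2l}b_ia_i^2 .$$
Apply this with $l=1$, $a_i=b_iy_i$, and with $l=2$, $a_i=y_i/2$. Also, $g_i=(y_i-f_i)+h_i(1-h_i/2)y_i$ and $b_i+h_i=1$, so the Cauchy–Schwarz inequality gives
$$b_ig_i^2\le(y_i-f_i)^2+b_ih_i(1-h_i/2)^2y_i^2 .$$
Adding these bounds,
$$\Gamma\le\|y-f\|^2-y^\top\Psi(I-H)\Psi y+\sum_ib_i\Big\{h_i(1-h_i/2)^2+h_i^2b_i^2+\tfrac14h_i^4\Big\}y_i^2 .$$
The expression in braces is $h_i-\frac74h_i^3+\frac54h_i^4$, so the coefficient of $y_i^2$ is $h_i-\omega_i$. Thus $y^\top My\le\|y-f\|^2+\sum_ih_iy_i^2-\Gamma$. Finally, $\|\widehat y-y\|^2=\|Fy\|^2\le y^\top My$. ∎

### 4.3 Mixing and Subsample Averaging

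A deviation bound requires some slack in Lemma 3. It is obtained by mixing (5) with the clipped Vovk–Azoury–Warmuth forecaster:
$$\check y_i=\operatorname{cl}\Big(\sum_{j\neq i}H_{ij}y_j\Big),\qquad p_i=(1-\epsilon)\operatorname{cl}(\widehat y_i)+\epsilon\,\check y_i.\tag{6}$$

**Lemma 4 (Leave-one-out inequality with slack).** *For every $y\in[-1,1]^t$ and every linear $f$,*
$$\|p-y\|^2-\|y-f\|^2+\frac{\epsilon}{12}\|p-f\|^2+\frac\epsilon2U([t])\le(1+4\epsilon)d-(1-\epsilon)\Gamma .$$

*Proof.* Put $U=U([t])$, $\tilde y=Hy$ and $T=\|\tilde y-\operatorname{cl}(\tilde y)\|^2$. Then $\|\tilde y-f\|^2=U$ and $\|\tilde y-y\|^2=\|y-f\|^2-U$. Since clipping is the projection onto a convex set containing $y$,
$$\|\operatorname{cl}(\tilde y)-y\|^2\le\|\tilde y-y\|^2-T .$$
Moreover, $|\check y_i-\operatorname{cl}(\tilde y_i)|\le h_i$. Therefore
$$\|\check y-y\|^2\le\|y-f\|^2-U-T+4d,\qquad\|\check y-f\|^2\le3(d+T+U),$$
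and so
$$\|\check y-y\|^2+\tfrac16\|\check y-f\|^2+\tfrac12U\le\|y-f\|^2+5d.\tag{7}$$
With $y'=\operatorname{cl}(\widehat y)$,
$$\|p-y\|^2=(1-\epsilon)\|y'-y\|^2+\epsilon\|\check y-y\|^2-\epsilon(1-\epsilon)\|y'-\check y\|^2,$$
$$\|p-f\|^2\le2\|\check y-f\|^2+2(1-\epsilon)^2\|y'-\check y\|^2 .$$
Add $\epsilon/12$ times the second line to the first. The coefficient of $\|y'-\check y\|^2$ is then negative. The claim follows from (7) and from $\|y'-y\|^2\le\|y-f\|^2+d-\Gamma$, which is a consequence of Lemma 3. ∎

Let $p_T:\mathbb R^d\to[-1,1]$ be the rule (6) trained on the points indexed by $T$. For an index set $S$ of size $k\ge2$, put
$$L=\lceil\epsilon k\rceil,\qquad W=\{k-2L+2,\dots,k-L+1\}.$$
The window $W$ has $L$ elements, each at least $\max\{2,(1-2\epsilon)k\}$. The *subsample average* is
$$\bar p_S=\frac1L\sum_{t\in W}\binom{k}{t-1}^{-1}\sum_{T\subseteq S,\ |T|=t-1}p_T.\tag{8}$$
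Set $\bar p_S=0$ when $|S|\le1$.

### 4.4 Matching a Hypothetical Bounded Sample

The average (8) will be shown to concentrate when the comparator is bounded. Consider therefore the hypothetical sample that consists of the observations with $|f_\star(X_i)|\le\tau$. The learner cannot identify this sample. Instead, Algorithm 1 draws a random subset that coincides with it with a probability that is not too small.

The algorithm has parameters $\eta\in(0,1]$ and $\tau\ge4$. Set
$$\Lambda=\log\frac4\eta,\qquad\tau_j=2^j\tau,\qquad\sigma_j^2=\frac{\tau_j^2}{32\Lambda(j+1)}\quad(j\ge0).$$

> **Algorithm 1: Randomized Trimming**
>
> **Input:** $(x_i,y_i)_{i\le N}$, $\eta$, $\tau$.
>
> 1. Draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$, and set $A\leftarrow[N]$.
> 2. For $j=J,J-1,\dots,0$: draw a standard Gaussian vector $\zeta\in\mathbb R^A$, compute $z=H_A(y_A+\sigma_j\zeta)$, and set $A\leftarrow\{i\in A:|z_i|\le3\tau_j/4\}$.
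> 3. Return each discarded index to $A$ independently with probability $1/2$.
>
> **Output:** $A$.

Each stage fits least squares to perturbed labels and discards the points with large fitted values. Let $\pi(S)$ be the probability, given the data, that the output is $S$.

### 4.5 The Complete Estimator

The last step uses the following published result, specialized to the squared loss.

**Q-aggregation** (Lecué and Rigollet, 2014, Theorem A). *There is an absolute constant $C_0\ge1$ with the following property. Given finitely many functions $p_s$ with values in $[-1,1]$, a prior $\pi$ on them, and $n'$ independent observations with $|Y|\le1$, Q-aggregation returns a convex combination $\widehat p$ such that, for each $u>0$, with probability at least $1-e^{-u}$,*
$$R(\widehat p)\le\min_s\Big\{R(p_s)+\frac{C_0}{n'}\Big(\log\frac1{\pi(s)}+u\Big)\Big\}.\tag{9}$$

> **Algorithm 2: Trim, Subsample and Aggregate (`TSA`)**
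>
> **Input:** $Z_1,\dots,Z_n$ and $\epsilon\in(0,1/8]$.
>
> 1. Set $N=n-\lceil\epsilon n\rceil$, $\eta=\epsilon^2/C_0$ and $\tau=1000\sqrt{\Lambda/\eta}$.
> 2. Let $\pi$ be the output law of Algorithm 1 on $Z_1,\dots,Z_N$.
> 3. Form $\bar p_S$ as in (8) for every $S\subseteq[N]$ with $\pi(S)>0$.
> 4. Apply Q-aggregation to these functions with prior $\pi$, using $Z_{N+1},\dots,Z_n$.
>
> **Output:** the aggregate $\widehat p$.

Algorithm 2 ranges over exponentially many subsets. Its guarantee is statistical, and no claim of computational efficiency is made.

## 5. Risk Analysis

The main result is the following.

**Theorem 5 (Excess risk of `TSA`).** *There is an absolute constant $C$ such that, for all $n,d\ge1$, $\epsilon\in(0,1/8]$, $\delta\in(0,1)$ and every law $P$ on $\mathbb R^d\times[-m,m]$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat p)\le\frac{m^2}{n}\Big\{(1+22\epsilon)\,d+\frac{C}{\epsilon^{8}}\log\frac3\delta\Big\}.$$

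The estimator does not depend on $\delta$. If $\delta$ is given, then choosing $\epsilon=\min\{1/8,(\ell/d)^{1/9}\}$ with $\ell=\log(3/\delta)$ yields
$$\mathcal E(\widehat p)\le\frac{m^2}{n}\big\{d+O(d^{8/9}\ell^{1/9}+\ell)\big\}.\tag{10}$$
For bounded responses, this replaces the factor $O(\log(n/d))$ of Mourtada et al. (2022) by $1+o(1)$ whenever $\ell=o(d)$. The leading term is also half of the Forster–Warmuth bound, which holds only in expectation.

The lemmas of Section 4 already give the corresponding statement in expectation, under a weaker assumption.

**Theorem 6 (Expected excess risk).** *If $\mathbb E[Y^2\mid X]\le m^2$, then the rule (5) trained on $n$ observations has expected excess risk at most $m^2d/(n+1)$.*

*Proof.* Apply Lemma 3 to $t=n+1$ independent observations with $f=f_\star$, and take expectations. By exchangeability, the left side becomes $n+1$ times the expected risk. On the right, $\mathbb E\Gamma\ge0$ by Lemma 1. Since $H$ depends only on the covariates, $\mathbb E\sum_ih_iY_i^2\le m^2d$. ∎

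Two further results are needed for Theorem 5: (i) a concentration inequality that keeps the coefficient of $d$ close to one when the comparator is bounded (Section 5.1), and (ii) a lower bound on the probability that trimming produces the hypothetical bounded sample (Section 5.2). Section 5.3 combines them.

### 5.1 Concentration for a Bounded Comparator

**Lemma 7 (Concentration of the subsample average).** *Let $\tau\ge4$, and let $f$ be a linear function with $|f(X)|\le\tau$ almost surely under $P$. Define*
$$\mathcal E^+(p)=R(p)-R(f)+\frac\epsilon{24}\,\mathbb E_P\big(p(X)-f(X)\big)^2 .$$
*For $k\ge2$ independent observations from $P$, with probability at least $1-\delta$,*
$$k\,\mathcal E^+(\bar p_{[k]})+\frac\epsilon2U([k])\le(1+10\epsilon)d+\frac{9\tau^4}{\epsilon^3}\log\frac1\delta .$$

The proof, in Appendix A.3, conditions on the event that the inequality fails. The conditional law is exchangeable, so Lemma 4 can still be averaged. Independence is lost, but Lemma 1 needs it only for two points given the others. On average over the window $W$, the conditional mutual information of those two points is at most $\log(1/\delta)/(\epsilon k)^2$. The factor $k^{-2}$ offsets the number of pairs in $\Gamma$.

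### 5.2 The Probability of Matching

For a linear function $f$, define
$$\nu(z)=\log_2\!\Big(\frac{4|z|}{\tau}\Big)\mathbb 1\{|z|>\tau/2\},\qquad V=\sum_{i=1}^N\nu(f_i).$$
Note that $V$ is at least the number of indices with $|f_i|>\tau/2$.

**Lemma 8 (Matching probability).** *For every sample with $|y_i|\le1$ and every linear $f$, the set $S_\star=\{i\in[N]:|f_i|\le\tau\}$ satisfies*
$$\log\frac1{\pi(S_\star)}\le\eta d+\frac{29\Lambda}{\tau^2}U(S_\star)+263\Lambda V+1 .$$

Appendix A.4 contains the proof. A discarded point costs the logarithm of its value $|f_i|$, whereas naming its index would cost up to $\log N$. The slack in Lemma 7 pays for the terms in $U$ and $V$.

### 5.3 Proof of Theorem 5

Take $f=f_\star$ and $\ell=\log(3/\delta)\ge1$. The output lies in $[-1,1]$, so $\mathcal E(\widehat p)\le4$, and the theorem is trivial when $\epsilon n<8\ell$. Assume $\epsilon n\ge8\ell$. Then $n\ge64$ and $N\ge(1-2\epsilon)n\ge3n/4$. Let
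$$v(x)=(|f(x)|-1)_+,\qquad\bar v=\mathbb E\,v(X)^2\le R(f)\le R(0)\le1 .$$

*Step 1: the discarded points.* If $|z|>\tau/2\ge2$, then
$$\frac{4|z|}{\tau}\le\frac{8z^2}{\tau^2}\le\frac{32(|z|-1)^2}{\tau^2}.$$
Hence $\mathbb E\,2^V\le\exp(32N\bar v/\tau^2)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$V\le\frac{47N\bar v}{\tau^2}+\frac32\ell\le\epsilon N.\tag{11}$$
The last inequality uses $47/\tau^2\le\epsilon/2$ and $\ell\le\epsilon N/6$. On this event, $|S_\star|\ge(1-\epsilon)N\ge2$.

*Step 2: the hypothetical sample.* Let $q=\mathbb P(|f(X)|\le\tau)$. Then $q\ge1-\bar v/(\tau-1)^2\ge1/2$. Let $P_\tau$ be $P$ conditioned on $|f(X)|\le\tau$, and let $\mathcal E^+_\tau$ be the functional of Lemma 7 under $P_\tau$.

Given the index set $S_\star$, the observations in it are independent with law $P_\tau$. So, outside an event of probability $\delta/3$, either $|S_\star|\le1$ or
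$$|S_\star|\,\mathcal E^+_\tau(\bar p_{S_\star})+\frac\epsilon2U(S_\star)\le B,\qquad B:=(1+10\epsilon)d+\frac{9\tau^4\ell}{\epsilon^3}.$$

Any $p$ with values in $[-1,1]$ satisfies $(p-f)^2\ge v^2$ everywhere. Where $|f|>\tau$, it also satisfies $(p-y)^2-(f-y)^2\le4-v^2\le-v^2/2$. Therefore
$$\mathcal E(p)\le q\,\mathcal E_\tau^+(p)-\frac{\epsilon}{24}\bar v .$$
On the event (11), $1/(2N)\le q/|S_\star|\le1/\{(1-\epsilon)N\}$. On the events of both steps, it follows that
$$\mathcal E(\bar p_{S_\star})\le\frac{B}{(1-3\epsilon)n}-\frac{\epsilon\,U(S_\star)}{4n}-\frac{\epsilon\bar v}{24}.\tag{12}$$

*Step 3: aggregation.* The prior and the candidates depend only on the first $N$ observations, so (9) applies conditionally on them with $n'\ge\epsilon n$. The parameters satisfy
$$\frac{C_0\eta}{\epsilon}=\epsilon,\qquad\frac{C_0\Lambda}{\epsilon\tau^2}=10^{-6}\epsilon .$$
By Lemma 8 and (11), outside a further event of probability $\delta/3$,
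$$R(\widehat p)-R(\bar p_{S_\star})\le\frac{\epsilon d}{n}+\frac{29}{10^6}\cdot\frac{\epsilon\,U(S_\star)}{n}+\frac{263\cdot47}{10^6}\,\epsilon\bar v+\frac{400\,C_0\Lambda\ell}{\epsilon n}.\tag{13}$$

The two middle terms of (13) are cancelled by the negative terms of (12). Since $(1+10\epsilon)/(1-3\epsilon)\le1+21\epsilon$, the coefficient of $d/n$ in the sum is at most $1+22\epsilon$. The coefficient of $\ell/n$ is
$$O(\tau^4/\epsilon^3)=O\big(\epsilon^{-7}\log^2(1/\epsilon)\big)=O(\epsilon^{-8}).$$
A union bound over the three events finishes the proof. ∎

## 6. Lower Bounds

The first part of the next theorem shows that the coefficient of $d$ in Theorem 5 is sharp. The other two parts are classical arguments, included for completeness.

**Theorem 9 (Lower bounds).** *Fix $n,d\ge1$ and any estimator, possibly randomized. Each of the following holds for some law $P$ on $\mathbb R^d\times[-m,m]$.*

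1. *If $\epsilon\in(0,1/2)$ and $d\ge8/\epsilon^3$, then $\mathcal E(\widehat p)\ge(1-2\epsilon)m^2\min\{d/n,1\}$ with probability at least $1-\epsilon$.*
2. *If $\delta\in(0,1/2)$, then $\mathcal E(\widehat p)\ge\frac{m^2}{2}\min\{1,\frac1n\log\frac1{2\delta}\}$ with probability at least $\delta$.*
3. *$\mathbb E\,\mathcal E(\widehat p)\ge m^2d/(\sqrt n+\sqrt d)^2$.*

Appendix A.5 contains the proof. Part 2 shows that the confidence term of Theorem 5 has the right order for fixed $\epsilon$. Part 3 shows that Theorem 6 is asymptotically sharp even for fixed $d$.

The zero predictor has excess risk at most $m^2$. Combining this fact with (10) and Part 1 determines the minimax quantile.

**Corollary 10 (Minimax quantile).** *Suppose $\delta\le1/2$ and $\log(1/\delta)/d\to0$. Then, uniformly in $n$,*
$$\mathcal M_{n,d}(\delta)=(1+o(1))\,m^2\min\{d/n,1\}.$$

## 7. Conclusion

For bounded responses, the excess risk attainable with high probability in distribution-free linear regression is $m^2d/n$ to first order, for $n\ge d$ and $\log(1/\delta)=o(d)$. The lower bound uses a noiseless linear model. Thus, in the worst case, neither misspecification nor the requirement of high confidence changes the leading term.

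Three questions remain. The dependence on $\epsilon$ has not been optimized, and the true second-order term is not identified. Theorem 5 does not cover unbounded responses, although Theorem 6 does. Finally, Algorithm 2 takes exponential time, and the analysis does not say what efficient estimators can achieve.

## Appendix A. Missing Proofs

### A.1 Proof of Lemma 1

Take $(i,j)=(1,2)$, and regard $\gamma_{12}$ as a kernel in $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$.

First replace $H$ in (3), including in $h_i$, $b_i$ and $\psi_i$, by the ridge hat matrix with entries $x_i^\top(\lambda I+\sum_lx_lx_l^\top)^{-1}x_j$, where $\lambda>0$. Put
$$A=\lambda I+\sum_{l\ge3}x_lx_l^\top,\qquad r_i=\frac1{1+x_i^\top A^{-1}x_i},\qquad s=\sqrt{r_1r_2}\;x_1^\top A^{-1}x_2 .$$
The kernel $s$ is an inner product of two vectors of norm less than one. By the Woodbury identity, the upper left $2\times2$ block of $I-H$ is the inverse of $I_2+(x_i^\top A^{-1}x_j)_{i,j\le2}$. Hence
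$$b_i=\frac{r_i}{1-s^2},\qquad H_{12}=\frac{\sqrt{r_1r_2}\,s}{1-s^2},\qquad H_{12}^2=s^2b_1b_2 .$$

Let $\alpha_i=\frac32y_i-f_i$ and $\beta_i=\frac12r_i^2y_i$. Each depends on $z_i$ alone, and $g_i=\alpha_i-\beta_i(1-s^2)^{-2}$. Substitution in (3) gives
$$\gamma_{12}=\sqrt{r_1r_2}\,s\left\{\frac{\alpha_1\alpha_2}{1-s^2}-\frac{\alpha_1\beta_2+\beta_1\alpha_2}{(1-s^2)^3}+\frac{(1+4s^2+s^4)\beta_1\beta_2}{(1-s^2)^5}\right\}.$$
With $c_k=\binom{k+2}2$ and $|u|<1$,
$$\sum_{k\ge0}c_ku^k=\frac1{(1-u)^3},\qquad\sum_{k\ge0}c_k^2u^k=\frac{1+4u+u^2}{(1-u)^5}.$$
Therefore
$$\gamma_{12}=\sum_{k\ge0}s^{2k+1}\cdot\sqrt{r_1}(\alpha_1-c_k\beta_1)\cdot\sqrt{r_2}(\alpha_2-c_k\beta_2).$$
Every summand is a positive semidefinite kernel by the Schur product theorem, and so is the sum. As $\lambda\downarrow0$, the ridge hat matrix converges to $H$. The original kernel, denoted by $\gamma(z_1,z_2)$, is a pointwise limit of positive semidefinite kernels and is therefore positive semidefinite.

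Finally, $|\gamma(z_1,z_2)|\le(3|y_1|+|f_1|)(3|y_2|+|f_2|)$, so the expectations below are finite. For independent copies $Z'_1,\dots,Z'_K$,
$$0\le\mathbb E\sum_{a,b\le K}\gamma(Z_a',Z_b')=K\,\mathbb E\gamma(Z'_1,Z'_1)+K(K-1)\,\mathbb E\gamma(Z'_1,Z'_2).$$
Divide by $K^2$ and let $K\to\infty$. ∎

### A.2 Proof of Lemma 2

*Step 1: a scalar inequality.* Dropping the index $i$, we claim that for $h\in[0,1]$,
$$b\sqrt{\psi^2+\omega}+h\sqrt\omega\ge1.\tag{14}$$
Since $(7-5h)/4=\frac12+\frac54b\ge\frac12+\frac1{16}hb$, definition (4) gives
$$\omega\ge h^2(1+hb/4)^2 .$$
Direct expansion gives $\psi^2+\omega=(1+h)^2+\frac14h^3(3-11h+5h^2)$. Hence
$$\psi^2+\omega-\Big(1+h-\frac{h^3}4\Big)^2=\frac{h^3}4\Big(5-9h+5h^2-\frac{h^3}4\Big)\ge0,$$
because $5-9h+5h^2\ge19/20$. The left side of (14) is thus at least
$$b\Big(1+h-\frac{h^3}{4}\Big)+h^2\Big(1+\frac{hb}{4}\Big)=1 .$$

*Step 2: a trace inequality.* Let $D=\operatorname{diag}(a_i)$ and $E=\operatorname{diag}(e_i)$ with $e_i\ge0$. We claim that
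$$\operatorname{tr}\big[\{D(I-H)D+E\}^{1/2}\big]\ge\sum_i\Big(b_i\sqrt{a_i^2+e_i}+h_i\sqrt{e_i}\Big).\tag{15}$$
Fix $u>0$ and put $w_i=a_i^2/(u^2+e_i)$. Write $I-H=OO^\top$, where $O$ has orthonormal columns chosen so that $O^\top\operatorname{diag}(w_i)O$ is diagonal. Sylvester's determinant identity and the concavity of the logarithm give
$$
\begin{aligned}
\log\det\Big(I+\frac{D(I-H)D+E}{u^2}\Big)
&=\sum_i\log\Big(1+\frac{e_i}{u^2}\Big)+\sum_k\log\sum_iO_{ik}^2(1+w_i)\\
&\ge\sum_i\Big\{\log\Big(1+\frac{e_i}{u^2}\Big)+b_i\log(1+w_i)\Big\}\\
&=\sum_i\Big\{b_i\log\Big(1+\frac{a_i^2+e_i}{u^2}\Big)+h_i\log\Big(1+\frac{e_i}{u^2}\Big)\Big\}.
\end{aligned}
$$
For $x\ge0$, the integral $\int_0^\infty\log(1+x/u^2)\,du$ is a fixed positive multiple of $\sqrt x$. Integrating the display over $u$ proves (15).

*Step 3: separation.* The set
$$\mathcal C=\{\text{the diagonal of }GM^{1/2}:\|G\|_{\mathrm{op}}\le1\}\subseteq\mathbb R^t$$
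is compact and convex. For $z\in\mathbb R^t$ and $Z=\operatorname{diag}(z_i)$, the duality between the operator and nuclear norms gives
$$\max_{c\in\mathcal C}z^\top c=\operatorname{tr}\big[(ZMZ)^{1/2}\big]\ge\sum_i|z_i|\Big(b_i\sqrt{\psi_i^2+\omega_i}+h_i\sqrt{\omega_i}\Big)\ge\sum_iz_i .$$
The first inequality is (15) with $a_i=z_i\psi_i$ and $e_i=z_i^2\omega_i$, and the second is (14). No hyperplane separates the all-ones vector from $\mathcal C$, so that vector belongs to $\mathcal C$. The corresponding matrix $F=GM^{1/2}$ has unit diagonal and satisfies $F^\top F\preceq M$. ∎

### A.3 Proof of Lemma 7

We use a standard change of measure. For probability measures $Q,Q'$, a function with $|\phi|\le K$, and $\alpha>0$,
$$\mathbb E_{Q'}\phi\le\mathbb E_Q\phi+\alpha\,\mathbb E_Q\phi^2+\Big(K+\frac1\alpha\Big)\mathrm{KL}(Q\|Q').\tag{16}$$
To see this, write the difference of densities as
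$$q'-q=(\sqrt{q'}-\sqrt q)^2+2\sqrt q\,(\sqrt{q'}-\sqrt q).$$
Multiply by $\phi$, apply $2ab\le\alpha a^2+b^2/\alpha$ to the second term, and use $\int(\sqrt{q'}-\sqrt q)^2\le\mathrm{KL}(Q\|Q')$.

Let $\Xi=k\,\mathcal E^+(\bar p_{[k]})+\frac\epsilon2U([k])$. This is a bounded symmetric function of the sample. We show that every exchangeable law $Q$ with $\kappa=\mathrm{KL}(Q\|P^k)<\infty$ satisfies
$$\mathbb E_Q\Xi\le(1+10\epsilon)d+\frac{9\tau^4}{\epsilon^3}\kappa.\tag{17}$$
This suffices. Suppose the event that the lemma's inequality fails had probability at least $\delta$. Then $P^k$ conditioned on that event would be exchangeable with $\kappa\le\log(1/\delta)$, contradicting (17).

*Step 1: relative entropy increments.* Let $Q_t$ be the law of $(Z_1,\dots,Z_t)$ under $Q$, and let
$$\Delta_t=\mathrm{KL}(Q_t\|Q_{t-1}\otimes P).$$
For $t\ge2$, let $\iota_t$ be the mutual information of $Z_{t-1}$ and $Z_t$ given $Z_1,\dots,Z_{t-2}$ under $Q$. The chain rule and exchangeability give
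$$\sum_{t=1}^k\Delta_t=\kappa,\qquad\Delta_t=\Delta_{t-1}+\iota_t .$$
In particular, $\Delta_t$ is nondecreasing, so $L\Delta_{k-L+1}\le\kappa$. Hence
$$\max_{t\in W}\Delta_t\le\frac\kappa L,\qquad\frac1L\sum_{t\in W}\iota_t\le\frac{\kappa}{L^2}.\tag{18}$$

*Step 2: the pair statistic.* Fix $t\in W$, and form $\Gamma$ from the first $t$ observations. Let $Q'$ be obtained from $Q_t$ by making the last two observations conditionally independent given the others, with the same conditional marginals. Then $\mathrm{KL}(Q_t\|Q')=\iota_t$. The two conditional marginals agree by exchangeability, so Lemma 1 gives $\mathbb E_{Q'}\gamma_{t-1,t}\ge0$.

Since $\tau\ge4$,
$$|\gamma_{ij}|\le\big\{(\tau+\tfrac32)^2+\tfrac54\big\}|H_{ij}|\le2\tau^2|H_{ij}| .$$
Therefore $t(t-1)\,\mathbb E_Q\gamma_{t-1,t}^2\le4\tau^4d$. Apply (16) to $\gamma_{t-1,t}$ with $K=2\tau^2$ and $\alpha=\epsilon/(4\tau^4)$, and multiply by $t(t-1)$. This gives
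$$-\mathbb E_Q\Gamma\le\epsilon d+\frac{8\tau^4}{\epsilon}t^2\iota_t.\tag{19}$$

*Step 3: the test point.* Write $p=p_{[t-1]}(X_t)$ and $f_t=f(X_t)$, and let
$$\phi=(p-Y_t)^2-(f_t-Y_t)^2+\frac\epsilon{24}(p-f_t)^2 .$$
Then $|\phi|\le2\tau|p-f_t|\le3\tau^2$. Apply (16) to the laws $Q_t$ and $Q_{t-1}\otimes P$ with $\alpha=\epsilon/(96\tau^2)$. This gives
$$\mathbb E_Q\mathcal E^+(p_{[t-1]})\le\mathbb E_Q\Big[(p-Y_t)^2-(f_t-Y_t)^2+\frac\epsilon{12}(p-f_t)^2\Big]+\frac{97\tau^2}{\epsilon}\Delta_t .$$
By exchangeability, the expectation on the right is the mean of the $t$ corresponding leave-one-out terms. Lemma 4 and (19) therefore yield
$$\mathbb E_Q\Big[\mathcal E^+(p_{[t-1]})+\frac{\epsilon}{2t}U([t])\Big]\le\frac{(1+5\epsilon)d}{t}+\frac{8\tau^4}{\epsilon}t\,\iota_t+\frac{97\tau^2}{\epsilon}\Delta_t.\tag{20}$$

*Step 4: averaging.* The functional $\mathcal E^+$ is convex, so (8) and exchangeability give
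$$\mathbb E_Q\mathcal E^+(\bar p_{[k]})\le\frac1L\sum_{t\in W}\mathbb E_Q\mathcal E^+(p_{[t-1]}).$$
By (2), $\mathbb E_QU([t])/t\ge\mathbb E_QU([k])/k$. Average (20) over $W$ and multiply by $k$. Using (18), $(1-2\epsilon)k\le t\le k$ and $L\ge\epsilon k$, we obtain
$$\mathbb E_Q\Xi\le\frac{1+5\epsilon}{1-2\epsilon}\,d+\Big(\frac{8\tau^4}{\epsilon^3}+\frac{97\tau^2}{\epsilon^2}\Big)\kappa .$$
Since $\epsilon\le1/8$ and $\tau^2/\epsilon\ge128$, this implies (17). ∎

### A.4 Proof of Lemma 8

Let $J_\star$ be the least $J\ge0$ with $\max_i|f_i|\le\tau_{J+1}$. Then $J_\star\le V$. Call stage $j$ *successful* if $|z_i-f_i|\le\tau_j/4$ for every $i$ in the current set $A$. A successful stage keeps every $i\in A$ with $|f_i|\le\tau_j/2$ and discards every $i\in A$ with $|f_i|>\tau_j$.

Suppose $J=J_\star$. By downward induction, if all earlier stages are successful, then stage $j$ starts with
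$$S_\star\subseteq A\subseteq\{i:|f_i|\le\tau_{j+1}\}.\tag{21}$$
If stage $0$ is also successful, then $A\subseteq S_\star$, and every discarded index has $|f_i|>\tau/2$. There are at most $V$ such indices. The last step of Algorithm 1 then outputs exactly $S_\star$ with probability at least $2^{-V}$.

*The success probability of one stage.* Condition on a current set $A$ that satisfies (21). On $A$,
$$z-f=u+\sigma_jH_A\zeta,\qquad u=H_A(y-f)_A,\qquad\|u\|^2=U(A).$$
Let $\mu$ be the law of $\sigma_jH_A\zeta$, a Gaussian measure on the range of $H_A$. For any symmetric set $\mathcal K$, the Gaussian density formula gives
$$\mu(\mathcal K-u)=e^{-\|u\|^2/(2\sigma_j^2)}\int_{\mathcal K}\cosh\Big(\frac{u^\top x}{\sigma_j^2}\Big)\,\mu(dx)\ge e^{-U(A)/(2\sigma_j^2)}\mu(\mathcal K).$$

Take $\mathcal K$ to be the cube of half-width $\tau_j/4$. Šidák's inequality states that a centered Gaussian vector $G$ satisfies
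$$\mathbb P(|G_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le a_i).$$
Here the $i$th coordinate has variance $\sigma_j^2h_i$, where $h_i=(H_A)_{ii}$. Put $\lambda_j=\Lambda(j+1)\ge1$. If $h_i>0$, that coordinate exceeds $\tau_j/4$ in absolute value with probability at most
$$e^{-\lambda_j/h_i}\le h_ie^{-\lambda_j}\le\tfrac14,$$
where the first inequality holds because $\lambda_j(1/h_i-1)\ge\log(1/h_i)$. Coordinates with $h_i=0$ vanish. Since $1-x\ge e^{-2x}$ on $[0,1/4]$, we get $\mu(\mathcal K)\ge\exp(-2de^{-\lambda_j})$.

By (2) and (21), the negative logarithm of the success probability is therefore at most
$$2d\Big(\frac\eta4\Big)^{j+1}+\frac1{2\sigma_j^2}\Big\{U(S_\star)+\sum_{i:\ \tau<|f_i|\le\tau_{j+1}}(y_i-f_i)^2\Big\}.\tag{22}$$
This bound does not depend on $A$.

*Summing over the stages.* The first terms of (22) sum to at most $\eta d$. For every $l\ge0$,
$$\sum_{j\ge l}\frac1{2\sigma_j^2}=16\Lambda\sum_{j\ge l}\frac{j+1}{\tau_j^2}\le\frac{16\Lambda(l+1)}{\tau_l^2}\sum_{r\ge0}\frac{r+1}{4^r}\le\frac{29\Lambda(l+1)}{\tau_l^2}.$$
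Taking $l=0$ bounds the total coefficient of $U(S_\star)$ by $29\Lambda/\tau^2$.

A point with $\tau_l<|f_i|\le\tau_{l+1}$ appears in (22) only for $j\ge l$. It satisfies $(y_i-f_i)^2\le9\tau_l^2$ and $l+1\le\nu(f_i)$, so it contributes at most $261\Lambda\nu(f_i)$ in total.

Finally, the choice $J=J_\star$ and the last step together contribute at most $(2V+1)\log2\le2\Lambda V+1$. Adding all contributions proves the lemma. ∎

### A.5 Proof of Theorem 9

Clipping does not increase the risk, so assume $|\widehat p|\le1$.

*Part 1.* Let $\rho=(1-\epsilon)\min\{d/n,1\}$. For $a\in\mathbb R^{d-1}$, define $P_a$ as follows. With probability $1-\rho$, the observation is $(0,0)$. Otherwise it is *informative*: $Y$ is a uniform sign, $G\sim\mathcal N(0,I_{d-1})$ is independent of $Y$, and
$$X=(G,\;Y-a^\top G).$$
The parameter $(a,1)$ has zero risk. Hence $\mathcal E(\widehat p)\ge\rho(1-2c)$, where $c$ is the mean of $\widehat p(X)Y$ over a fresh informative observation.

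Let $k$ be the number of informative training observations. Its mean is at most $(1-\epsilon)d$, and its variance is at most $d$. Chebyshev's inequality gives
$$\mathbb P(k\ge d-2)\le\frac{4}{\epsilon^2d}\le\frac\epsilon2 .$$

Draw $a\sim\mathcal N(0,s^2I_{d-1})$. Using two fresh informative observations,
$$\mathbb E\big[c^2\,\mathbb 1\{k\le d-3\}\big]=\mathbb E\big[\widehat p(X)Y\,\widehat p(X')Y'\,\mathbb 1\{k\le d-3\}\big].\tag{23}$$
Condition on the training data, the estimator's randomness, $(X',Y')$ and $G$. This reveals $k+1$ linear measurements of $a$. Thus $a^\top G$ is conditionally Gaussian with standard deviation $sD$, where $D$ is the distance from $G$ to the span of the $k+1$ measured directions. On the event $k\le d-3$, we have $D>0$ almost surely.

The sign $Y$ is still uniform, and it shifts the last coordinate of $X$ by $\pm1$. The conditional mean of $\widehat p(X)Y$ is therefore bounded in absolute value by the total variation distance between the two shifted Gaussians. That distance is at most $\min\{1,1/(sD)\}$.

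The law of $(k,D)$ does not depend on $s$, so (23) tends to zero as $s\to\infty$ by dominated convergence. For large $s$, it follows that $|c|\le\epsilon/2$ with probability at least $1-\epsilon$. The same then holds for some fixed $a$. On that event,
$$\mathcal E(\widehat p)\ge(1-\epsilon)\rho\ge(1-2\epsilon)\min\{d/n,1\}.$$

*Part 2.* Let
$$\rho=1-(2\delta)^{1/n}\ge\frac12\min\Big\{1,\frac1n\log\frac1{2\delta}\Big\}.$$
For $s\in\{-1,1\}$, let the observation be $(e_1,s)$ with probability $\rho$ and $(0,0)$ otherwise, where $e_1$ is the first basis vector. With probability $2\delta$, the whole sample is zero. Conditionally on this event, the law of $\widehat p(e_1)$ does not depend on $s$. So for one of the two signs, $|\widehat p(e_1)-s|\ge1$ with conditional probability at least $1/2$. The excess risk is then at least $\rho$.

*Part 3.* We use the beta prior of Hodges and Lehmann (1950). Let $X$ be uniform on the standard basis, and let $Y\in\{-1,1\}$ have conditional mean $X^\top\theta$. Draw the variables $(1+\theta_j)/2$ independently from $\mathrm{Beta}(\alpha/2,\alpha/2)$.

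After $k$ observations at the $j$th basis vector, the expected posterior variance of $\theta_j$ is
$$\frac{\alpha}{(\alpha+1)(\alpha+k)}.$$
This is convex in $k$, and the mean of $k$ is $n/d$. The Bayes excess risk is therefore at least $\alpha/\{(\alpha+1)(\alpha+n/d)\}$. Taking $\alpha=\sqrt{n/d}$ gives the claim. ∎

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39(5), 2011.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3), 1984.

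J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1), 2002.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64(1), 1989.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21(2), 1950.

G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1), 2014.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

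A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4), 2022.

J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4, 2022.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

O. Shamir. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16, 2015.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

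T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29(1), 2023.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2), 2001.
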